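\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\Large \sc Hierarchical power law correlations and L\'evy flights}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
In the hierarchical model of spatial clustering, each $n$-point correlation
function is a sum over trees of products of two-point functions, with one
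constant amplitude for each shape of tree. For power laws $r^{-\gamma}$,
$0<\gamma<d$, we determine which amplitudes point processes on $\R^d$ can
attain in the limit where both the two-point function and the mean number of
neighbours become large. It is necessary and sufficient that $\gamma\geq d-2$,
that all trees other than paths have amplitude zero, and that the normalised
path amplitudes are the moments of a non-negative random variable. Every such
model is realised exactly by a Cox process driven by L\'evy flights, whose
inhomogeneous $J$-function we compute. We also bound the four-point star
amplitude at finite intensity, given a bound on the five-point function.\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
Cox process, hierarchical ansatz, intensity-reweighted moment stationarity,
$J$-function, $n$-point correlation function, Palm distribution,
Rayleigh--L\'evy flight, realisability.

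\noindent
{\em 2020 Mathematics Subject Classification:}
60G55, 60G57, 60G52, 62M30, 85A40.
}
\end{verse}

\section{Introduction}

A convenient way to separate interaction from inhomogeneity in a point
pattern is to describe the former by translation invariant $n$-point
correlation functions $\xi_n$ and the latter by an intensity function. This is
the setting of the inhomogeneous $K$-function \cite{BaddetalK00}, which uses
$\xi_2$, and of Van Lieshout's inhomogeneous $J$-function \cite{Lies11}, which
uses the whole sequence. However, a sequence $(\xi_n)$ that has been written
down or fitted to data need not belong to any point process.

The best known specification of an entire sequence comes from cosmology.
According to the {\em hierarchical ansatz}, $\xi_n$ is a weighted sum over all
trees on $n$ points, each edge contributing a power law $r^{-\gamma}$. The
ansatz goes back to the galaxy counts of the 1970s
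\cite{FryPeeb78,GrotPeeb77,Peeb80}, and it underlies many calculations of void
probabilities, counts in cells and cluster correlations
\cite{BaliScha89,BernScha99,Whit79}. A survey is given in
\cite[Sec.~4.5.5]{Bernetal02}. Some inequalities for the weights, or
{\em amplitudes}, are known to be necessary for existence, and Mandelbrot's
Rayleigh--L\'evy flight \cite{Mand75} provides an example. To the best of our
knowledge, the set of possible amplitudes has not been determined.

In this paper we determine that set, for all $d$, all $0<\gamma<d$ and all
orders, in the regime for which the ansatz is intended: correlations are strong
and a typical point has many neighbours. The answer is rigid. Every branching
tree must have amplitude zero, $\gamma$ must be at least $d-2$, and the
correlation functions must be those of a superposition of randomly weighted
L\'evy flights and a Poisson background. In particular, the commonly used model
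in which all trees of the same size have equal amplitude cannot be attained
in this regime, however these amplitudes are chosen. The same restrictions
apply to a single hierarchical Cox process whose two-point function follows such
a power law at small distances, and to a single hierarchical Poisson cluster
process whose two-point function does so at large distances.

The proof rests on one observation. The number of neighbours of a typical
point, normalised and averaged over many scales, has the same limit whether the
scales are very small or very large. Adding a very close point to a
configuration must therefore have the same effect on the correlation functions
as adding a very distant one. Among sums over trees, only sums over paths
behave in this way.

The paper is organised as follows. Section~\ref{S:prelim} contains notation,
and Section~\ref{S:hier} describes hierarchical models and earlier work on
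them. In Section~\ref{S:main} we state the classification and prove that its
conditions are necessary. In Section~\ref{S:flights} we construct the
processes and find their $J$-functions. Section~\ref{S:finite} deals with
finite intensities, and the last section lists some questions that remain.

\section{Preliminaries and notation}
\label{S:prelim}

We write $B(a,t)$ for the closed ball in $\R^d$ with centre $a$ and radius $t$,
and $\mu(f)$ for the integral of $f$ with respect to a measure $\mu$. Random
measures are non-negative and locally finite, and they converge in distribution
with respect to the vague topology. A family of random measures whose first
moment measures are locally uniformly bounded is tight. For this and other
standard facts, see \cite{DaleVere08}.

Let $X$ be a simple point process with locally integrable product densities
$\rho^{(n)}$. Its intensity function $\lambda=\rho^{(1)}$ is assumed to satisfy
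$\bar\lambda:=\inf_x\lambda(x)>0$. The {\em $n$-point correlation functions\/}
are determined by
\begin{equation}
\label{e:xi}
g_n(x_1,\dots,x_n):=
\frac{\rho^{(n)}(x_1,\dots,x_n)}{\lambda(x_1)\cdots\lambda(x_n)}
=\sum_{\{D_1,\dots,D_k\}}\ \prod_{j=1}^k\xi_{|D_j|}(x_i:i\in D_j),
\end{equation}
the sum being over all partitions of $\{1,\dots,n\}$. Following \cite{Lies11},
$X$ is {\em intensity-reweighted moment stationary\/} (IRMS) if all $\xi_n$
have translation invariant versions. We always use these versions. Stationary
processes with product densities of all orders are a special case.

A {\em Cox process\/} directed by a random measure $\Psi$ is, given $\Psi$, a
Poisson process with intensity measure $\Psi$. Its factorial moment measures
are the moment measures of $\Psi$. Multiplying $\Psi$ by a constant thus
changes the intensity but not the $\xi_n$.

An {\em infinitely divisible\/} point process, for example a Poisson cluster
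process, is the superposition of a Poisson process of point configurations.
The intensity measure $\tilde\PP$ of the latter is the {\em KLM measure}. Its
factorial moment measures are the factorial cumulant measures of $X$, so they
have densities $\xi_n(x_1,\dots,x_n)\prod_i\lambda(x_i)$; see
\cite[Sec.~10.2]{DaleVere08}.

Finally, let $G(v)=\EE\prod_{x\in X}v(x)$ be the generating functional of $X$,
and let $G^{!a}$ be that of the reduced Palm distribution at $a$. With
$u_t^a(x)=\bar\lambda\,1\{x\in B(a,t)\}/\lambda(x)$, put
\begin{equation}
\label{e:J}
J_{\rm inhom}(t)=\frac{G^{!a}(1-u^a_t)}{G(1-u^0_t)},
\end{equation}
provided the ratio is the same for almost all $a$. In \cite{Lies11},
$J_{\rm inhom}$ is introduced as a series in the $\xi_n$, and (\ref{e:J}) is
derived under convergence conditions. We take (\ref{e:J}) as the definition.

\section{Hierarchical models}
\label{S:hier}

An {\em amplitude function\/} $Q$ assigns a real number to every isomorphism
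class of finite trees, with value $1$ on the trees with one or two vertices.
No sign or growth condition is imposed. Given a function $\xi$ on $(0,\infty)$
such that $\xi(\|\cdot\|)$ is locally integrable on $\R^d$, the
{\em hierarchical model\/} is
\begin{equation}
\label{e:ansatz}
\xi_n(x_1,\dots,x_n)=\sum_{T}Q(T)\prod_{ij\in T}\xi(\|x_i-x_j\|).
\end{equation}
Here $T$ runs through the trees with vertex set $\{1,\dots,n\}$, and the
product is over the edges of $T$. Let $P_n$ be the path with $n$ vertices. The
first free amplitudes are $Q_3=Q(P_3)$, the {\em snake\/} amplitude
$R_a=Q(P_4)$, and the amplitude $R_b$ of the {\em star\/} with four vertices.

From now on, $0<\gamma<d$ and $\alpha=d-\gamma$. For the pure power law we write
\[
\kappa_T(\xx)=\prod_{ij\in T}\|x_i-x_j\|^{-\gamma},\qquad
h_n=\sum_T Q(T)\,\kappa_T .
\]
If one point is held fixed, the differences along the edges of a tree can be
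used as coordinates, with unit Jacobian. Hence $\kappa_T$ is locally integrable
in the remaining points.

Two subclasses are prominent. In the {\em degenerate\/} model, $Q(T)$ depends
only on the number of vertices \cite{Bernetal02}. In the {\em minimal tree\/}
model, $Q(T)=\prod_v\nu_{\deg v}$ for vertex weights $\nu_q$ with $\nu_1=1$
\cite{BernScha99}.

As for existence, Peebles \cite{Peeb80} noted that the number of neighbours of
a point has non-negative variance, which requires $Q_3$ to exceed roughly
$1/3$. Fry \cite{Fry84} obtained inequalities of higher order. These conditions
are only necessary. Hamilton and Gott \cite{HamiGott88} derived stronger
constraints from an additional physical hypothesis about clusters. Scoccimarro
{\em et al.\/} \cite{Scocetal99} and Hamilton \cite{Hami00} observed that
constant amplitudes can violate the Schwarz inequality for the covariance of
the power spectrum, which led the latter to take $R_b=-R_a$. That covariance
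leaves out the terms involving the spectrum at frequency zero, so the argument
does not apply in our setting. General criteria for the realisability of
product densities are given in \cite{Kunaetal11}; they involve all non-negative
polynomials of the configuration.

On the constructive side, the correlation functions of the Rayleigh--L\'evy
flight are sums over paths \cite{BernPich24,Mand75,Peeb80}. In the scaling limit
they are
\begin{equation}
\label{e:p}
p_n(x_1,\dots,x_n)=\sum_{\sigma}\prod_{i=1}^{n-1}
\Gamma(x_{\sigma(i)}-x_{\sigma(i+1)}),\qquad
\Gamma(x)=\tfrac12\|x\|^{-\gamma},
\end{equation}
where $\sigma$ ranges over all permutations. Each path is counted twice, so
that $Q(P_n)=2^{2-n}$ for $n\geq2$. Sums over paths were also obtained by
Hamilton \cite{Hami88}, who derived $Q(P_n)=Q_3^{n-2}$ from the equations of
gravitational dynamics under a hierarchical assumption in phase space. No
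dynamics will be used below.

\section{Attainable amplitudes}
\label{S:main}

The ansatz is meant to hold at distances $r$ where $\xi(r)$ and the mean
number of neighbours, which is of order $\lambda r^d\xi(r)$, are both large
\cite{BaliScha89}. We require it only asymptotically in that range.

\begin{defn}
\label{d:att}
The pair $(\gamma,Q)$ is {\em attainable\/} in $\R^d$ if there are IRMS point
processes $X_k$, with minimal intensities $\bar\lambda_k$ and correlation
functions $\xi^{(k)}_n$, and numbers $r_k,b_k>0$ such that
$b_k\to\infty$, $\bar\lambda_kb_kr_k^d\to\infty$ and, for every $n\geq1$,
\begin{equation}
\label{e:conv}
b_k^{-n}\,\xi^{(k)}_{n+1}(0,r_kx_1,\dots,r_kx_n)\longrightarrow
h_{n+1}(0,x_1,\dots,x_n)\qquad\mbox{in } L^1_{\rm loc}.
\end{equation}
\end{defn}

\begin{thm}
\label{t:main}
Let $0<\gamma<d$. The pair $(\gamma,Q)$ is attainable if and only if
\begin{itemize}
\item[{\rm(a)}] $Q(T)=0$ for every tree $T$ that is not a path;
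\item[{\rm(b)}] there is a random variable $W\geq0$, with $\EE W=1$ and all
moments finite, such that $Q(P_n)=2^{2-n}\,\EE W^{n-1}$ for all $n\geq2$;
\item[{\rm(c)}] $\gamma\geq d-2$.
\end{itemize}
\end{thm}

Together, (a) and (b) say that $h_n=\EE[W^{n-1}]\,p_n$. At the lowest orders they
give
\[
Q_3\geq\tfrac12,\qquad R_a\geq Q_3^2,\qquad R_b=0 .
\]
Since $R_a=R_b$ in a degenerate model, no such model is attainable. A minimal
tree model is attainable if and only if $\gamma\geq d-2$, $\nu_2\geq1/2$ and
$\nu_q=0$ for all $q\geq3$. In that case $W$ equals $2\nu_2$ with probability
$1/(2\nu_2)$ and is zero otherwise.

The next result applies to models that are exactly hierarchical. Recall that
$\xi$ is regularly varying with index $-\gamma$ at zero (at infinity) if it is
positive there and $\xi(rs)/\xi(r)\to s^{-\gamma}$ for all $s>0$ as $r\to0$ (as
$r\to\infty$).

\begin{thm}
\label{t:exact}
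Let $0<\gamma<d$ and let $(\xi_n)$ be given by (\ref{e:ansatz}). Conditions
{\rm(a)--(c)} hold in each of the following cases.
\begin{itemize}
\item[{\rm(i)}] The function $\xi$ is regularly varying at zero with index
$-\gamma$, and the $\xi_n$ are the correlation functions of IRMS processes with
arbitrarily large $\bar\lambda$. It suffices that they belong to one IRMS Cox
process.
\item[{\rm(ii)}] The function $\xi$ is regularly varying at infinity with index
$-\gamma$, and the $\xi_n$ are the correlation functions of an infinitely
divisible IRMS process.
\end{itemize}
\end{thm}

The rest of this section proves Theorem~\ref{t:exact} and the necessity in
Theorem~\ref{t:main}. Sufficiency is shown in Section~\ref{S:flights}.

\subsection{The pattern around a typical point}

Given an IRMS process $X$ and $r,b>0$, define the law of a random measure
$\mu_X$ by
\begin{equation}
\label{e:palm}
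\EE\,\Phi(\mu_X)=\EE\sum_{a\in X\cap[0,1]^d}\frac1{\lambda(a)}\,
\Phi\left(\frac1{b\,r^d}\sum_{x\in X\setminus\{a\}}
\frac{\delta_{(x-a)/r}}{\lambda(x)}\right)
\end{equation}
for measurable $\Phi\geq0$. The choice $\Phi\equiv1$ shows that this is a
probability law. Put $N=\bar\lambda br^d$ and
$\eta_n(\xx)=b^{-n}\xi_{n+1}(0,rx_1,\dots,rx_n)$.

\begin{lem}
\label{l:palm}
Let $b,N,L,\beta\geq1$. Suppose that $f_1,\dots,f_n$ are measurable, bounded in
absolute value by $L$ and supported in $B(0,L)$, and that
$\int_{B(0,2L)^m}|\eta_m|\leq\beta$ for $1\leq m\leq n$. Then
\[
\left|\EE\prod_{i=1}^n\mu_X(f_i)-\int\eta_n(\xx)\prod_{i=1}^nf_i(x_i)\,d\xx\right|
\leq C\,(L^{d+1}\beta)^n\left(\frac1b+\frac1N\right),
\]
where $C$ depends only on $d$ and $n$. If $X$ is infinitely divisible and the
expectation on the right of (\ref{e:palm}) is replaced by the integral with
respect to $\tilde\PP$, the bound holds for all $b>0$ and without the term $1/b$.
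\end{lem}

\begin{proof}
Write $\prod_i\mu_X(f_i)$ as a sum over $n$-tuples of points, and group the
tuples according to which entries coincide. The partition $\{D_1,\dots,D_m\}$
of $\{1,\dots,n\}$ contributes
\[
\int_{[0,1]^d}\int b^{-m}g_{m+1}(0,ry_1,\dots,ry_m)\prod_{j=1}^m
\left[\left(br^d\lambda(a+ry_j)\right)^{1-|D_j|}\prod_{i\in D_j}f_i(y_j)\right]
d\yy\,da .
\]
The product over $j$ is at most $N^{m-n}L^n$ in absolute value. Now expand
$g_{m+1}$ by (\ref{e:xi}). A partition of its $m+1$ arguments into $k$ blocks
contributes to $b^{-m}g_{m+1}$ the factor $b^{1-k}$ times a product of functions
$\eta$, each evaluated at the differences within a block. The integral of the
absolute value of this product over $B(0,L)^m$ is at most
$|B(0,L)|^{k-1}\beta^m$. The term with $m=n$ and $k=1$ is
$\int\eta_n\prod f_i$, and every other term carries a factor $1/N$ or $1/b$.

Under $\tilde\PP$, (\ref{e:palm}) still defines a probability law, and
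$g_{m+1}$ is replaced by $\xi_{m+1}$. Hence only $k=1$ occurs.
\end{proof}

Note that the lemma uses product densities up to order $n+1$ only.

\begin{lem}
\label{l:limit}
If $(\gamma,Q)$ is attainable, or in either case of Theorem~\ref{t:exact},
there is a random measure $\mu$ such that
\begin{equation}
\label{e:mu}
\EE\prod_{i=1}^n\mu(f_i)=\int h_{n+1}(0,x_1,\dots,x_n)\prod_{i=1}^nf_i(x_i)\,d\xx
\end{equation}
for all $n$ and all bounded measurable $f_i$ with bounded support.
\end{lem}

\begin{proof}
Suppose that $(\gamma,Q)$ is attainable, and form $\mu_{X_k}$ using $r_k$ and
$b_k$. By Lemma~\ref{l:palm} and (\ref{e:conv}), the moments of $\mu_{X_k}$
converge to the right hand side of (\ref{e:mu}). The sequence is therefore
tight; let $\mu$ be a subsequential limit. For continuous $f_i$ the products
$\prod_i\mu_{X_k}(f_i)$ converge in distribution along the subsequence and are
bounded in $L^2$, which gives (\ref{e:mu}). This identifies the moment measures
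of $\mu$, so (\ref{e:mu}) holds in general.

In case (i) of Theorem~\ref{t:exact}, let $r_k\to0$ and $b_k=\xi(r_k)$. Then
$b_k\to\infty$, and $X_k$ can be chosen so that
$\bar\lambda_kb_kr_k^d\to\infty$. Fix $\gamma'\in(\gamma,d)$. By Potter's bounds
\cite[Thm.~1.5.6]{Bingetal87}, the functions $\xi(r_k\|x\|)/b_k$ are eventually
dominated on any given ball by a multiple of $\|x\|^{-\gamma'}$. They thus
converge to $\|x\|^{-\gamma}$ in $L^1_{\rm loc}$. In edge coordinates, each term
of (\ref{e:ansatz}) is a product of such functions of separate variables, and
(\ref{e:conv}) follows.

In case (ii), keep $X$ fixed and let $r_k\to\infty$, $b_k=\xi(r_k)$. Then
$b_kr_k^d\to\infty$. Potter's bounds now apply where $r_k\|x\|$ exceeds some
constant $s_0$. The integral of $|\xi(r_k\|x\|)|/b_k$ over the remaining $x$ is
$(b_kr_k^d)^{-1}\int_{B(0,s_0)}|\xi(\|x\|)|\,dx$, which tends to zero. So
(\ref{e:conv}) holds again, and we argue as before with the second part of
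Lemma~\ref{l:palm}.
\end{proof}

It remains to deduce (a), (b) and (c) from (\ref{e:mu}).

\subsection{Separation of scales}

A {\em monomial\/} of degree $n\geq 0$ is a list $F=(f_1,\dots,f_n)$ of bounded
measurable functions with compact support in $\R^d\setminus\{0\}$. Monomials
are multiplied by concatenation, and $F(\mu)=\prod_i\mu(f_i)$. For a tree $S$ on
$\{0,\dots,n\}$, with $x_0=0$, set
\[
I_S(F)=\int\kappa_S(0,x_1,\dots,x_n)\prod_{i=1}^nf_i(x_i)\,d\xx,\qquad
\langle F\rangle=\sum_SQ(S)\,I_S(F).
\]
We extend $F(\mu)$ and $\langle F\rangle$ linearly to combinations of
monomials. Then (\ref{e:mu}) gives $\EE F(\mu)=\langle F\rangle$.

For $j\in\Z$, let $F_j$ be obtained from $F$ by replacing each $f_i$ by
$2^{-j\alpha}f_i(2^{-j}\,\cdot)$. As $S$ has $n$ edges, $I_S(F_j)=I_S(F)$, and
hence $\langle F_j\rangle=\langle F\rangle$. Put $\delta=\min(1,\gamma)$. The
following lemma concerns integrals only and does not assume (\ref{e:mu}).

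\begin{lem}
\label{l:scales}
Let $F$ and $F'$ be monomials of degrees $n$ and $m$. For $i\leq j$,
\[
\langle F_i\,F'_j\rangle=\sum_TQ(T)\,I_{T_{\rm in}}(F)\,I_{T_{\rm out}}(F')
+O\left(2^{-\delta(j-i)}\right).
\]
The sum is over those trees on $\{0,\dots,n+m\}$ whose restriction
$T_{\rm in}$ to $\{0,\dots,n\}$ is a tree, and $T_{\rm out}$ is obtained from $T$
by contracting $T_{\rm in}$ to the vertex $0$. The implied constant depends on
$Q$ only through a bound for the amplitudes of order $n+m+1$.
\end{lem}

\begin{proof}
By scale invariance we may take $j=0$. Put $\epsilon=2^i$; it is enough to
consider small $\epsilon$. Then
\[
\langle F_i\,F'\rangle=\epsilon^{\gamma n}\sum_TQ(T)\int
\kappa_T(0,\epsilon\xx,\yy)\prod_k f_k(x_k)\prod_l f'_l(y_l)\,d\xx\,d\yy,
\]
summed over all trees on $\{0,\dots,n+m\}$. Suppose that $T$ has $e$ edges within
$\{0,\dots,n\}$. These produce the factor $\epsilon^{-\gamma e}$. We have
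$e\leq n$, with equality precisely when the restriction is a tree. An edge
between the two groups of vertices gives
$\|y_l-\epsilon x_k\|^{-\gamma}=\|y_l\|^{-\gamma}(1+O(\epsilon))$, uniformly on
the supports. The edges within each group form a forest, so their product is
integrable. Trees with $e<n$ therefore contribute $O(\epsilon^\gamma)$, and trees
with $e=n$ contribute the stated term up to $O(\epsilon)$.
\end{proof}

Fix a monomial $A=(\varphi)$ of degree one with $\varphi\geq0$ and
$\langle A\rangle=\int\varphi(x)\|x\|^{-\gamma}dx=1$. The variable $A_j(\mu)$ is a
normalised count of neighbours at distance about $2^j$. Two trees on
$\{0,1,2\}$ contain the edge $01$, so
\begin{equation}
\label{e:AA}
\langle A_iA_j\rangle=2Q_3+O\left(2^{-\delta|i-j|}\right).
\end{equation}
We compare large and small scales by means of
\[
\bar A_M=\frac1M\sum_{j=1}^MA_j,\qquad
D_M=\frac1M\sum_{j=1}^M\left(A_j-A_{-j}\right).
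\]
Logarithmic averages of this kind are familiar from the order-two densities of
Bedford and Fisher \cite{BedfFish92}. The errors in (\ref{e:AA}) are summable and
the coefficients of $D_M$ add up to zero. Therefore
\begin{equation}
\label{e:DD}
\langle\bar A_M\bar A_{M'}\rangle=2Q_3+O\left(\frac1{\max(M,M')}\right),\qquad
\langle D_M^2\rangle=O\left(\frac1M\right).
\end{equation}

Two operations on a tree $S$ are needed. First, $S+u$ is obtained by attaching
a new leaf to the vertex $u$. Second, for a vertex $v$ and a subset $U$ of its
set of neighbours $\partial v$, the tree $S_{v,U}$ is obtained by joining a new
vertex $v'$ to $v$ and replacing each edge $uv$, $u\in U$, by $uv'$.

Apply Lemma~\ref{l:scales} to $\langle FA_j\rangle$ with $j\geq1$. The trees
with $T_{\rm in}=S$ are the $S+u$. In $\langle A_{-j}F\rangle$, on the other hand,
the trees with $T_{\rm out}=S$ are the $S_{0,U}$. Subtracting and averaging over
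$j$, we find
\begin{equation}
\label{e:FD}
\langle FD_M\rangle=\sum_SI_S(F)\left\{\sum_{u}Q(S+u)-
\sum_{U\subseteq\partial0}Q(S_{0,U})\right\}+O\left(\frac1M\right).
\end{equation}

\subsection{Branching trees}

Assume (\ref{e:mu}). By the Cauchy--Schwarz inequality and (\ref{e:DD}),
\[
\langle FD_M\rangle^2\leq\langle F^2\rangle\,\langle D_M^2\rangle\longrightarrow0 .
\]
Hence the sum over $S$ in (\ref{e:FD}) vanishes for every $F$. The corresponding
linear combination of the $\kappa_S(0,\cdot)$ is then zero almost everywhere.
By continuity and translation invariance, it is zero at every configuration of
distinct points. The next lemma allows us to compare coefficients.

\begin{lem}
\label{l:indep}
For $0<\gamma<d$, the functions $\kappa_S$, indexed by the trees $S$ on
$\{1,\dots,n\}$, are linearly independent on the set of $n$-tuples of distinct
points in $\R^d$.
\end{lem}

\begin{proof}
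First let $d\leq2$. We prove independence for all simple graphs $S$, by induction
on $n$. Fix distinct $x_1,\dots,x_{n-1}$ and let $x_n=t$ be real and large. For
$d=1$, $\|x_n-x_k\|^{-\gamma}$ equals $e_k(t)=(t-x_k)^{-\gamma}$. For $d=2$,
identify $\R^2$ with $\C$ and translate $x_1,\dots,x_{n-1}$ into the upper half
plane; it then equals $e_k(t)=((t-x_k)(t-\bar x_k))^{-\gamma/2}$. A linear
relation takes the form $\sum_Uc_U\prod_{k\in U}e_k(t)=0$, where $c_U$ collects
the graphs in which $U$ is the set of neighbours of $n$. Analytic continuation
once around $x_k$ multiplies $e_k$ by $\exp(-2\pi{\rm i}\gamma/d)\neq1$ and leaves
the other factors unchanged. So the sums over $U\ni k$ and $U\not\ni k$ vanish
separately. Doing this for each $k$ gives $c_U=0$ for all $U$, and the
induction hypothesis applies to each $c_U$.

Now let $d\geq3$, write $q(z)=\sum_lz_l^2$ for $z\in\C^d$, and fix a tree $S$.
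We claim that there are $z_1,\dots,z_n\in\C^d$ such that, for $i\neq j$,
$q(z_i-z_j)=0$ if and only if $ij\in S$. The vectors
\[
v(a)=\left(1-a^2,\ {\rm i}(1+a^2),\ 2a,\ 0,\dots,0\right)
\]
satisfy $\sum_lv_l(a)v_l(a')=-2(a-a')^2$. Choose distinct numbers $a_e$ for the
edges $e$ of $S$, and let the difference of the $z$'s along $e$ be $t_ev(a_e)$.
Then $q$ vanishes along every edge. For non-adjacent $i,j$, the value
$q(z_i-z_j)$ is a sum of terms $\pm4(a_e-a_{e'})^2t_et_{e'}$ over pairs of edges
on the path from $i$ to $j$. This is a non-zero polynomial in $(t_e)$, so a generic
choice of $(t_e)$ proves the claim.

Suppose that $\sum_{S'}c_{S'}\kappa_{S'}=0$, and let $\xx$ be a tuple of distinct
real points. With $q^{-\gamma/2}$ in place of $\|\cdot\|^{-\gamma}$, the relation
extends to a complex neighbourhood of $\xx$. Restrict it to the complex line
$x_i(t)=z_i+t(x_i-z_i)$. The polynomials $q(x_i(t)-x_j(t))$ do not vanish at
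$t=1$, so the relation can be continued along a curve from $1$ to $0$ that meets
none of their zeros before its end point. As $t\to0$, the modulus of the factor
belonging to $ij$ tends to infinity if $ij\in S$, and to a finite positive limit
otherwise. Every tree $S'\neq S$ lacks an edge of $S$. Hence
$\kappa_{S'}/\kappa_S\to0$, and $c_S=0$.
\end{proof}

Any vertex can be given the label $0$. We conclude that, for every tree $S$ with
at least two vertices and every vertex $v$ of $S$,
\begin{equation}
\label{e:split}
\sum_{U\subseteq\partial v}Q(S_{v,U})=\sum_uQ(S+u).
\end{equation}

\begin{lem}
\label{l:paths}
The equations (\ref{e:split}) imply {\rm(a)}.
\end{lem}

\begin{proof}
The right hand side of (\ref{e:split}) does not depend on $v$. On the left,
$U=\emptyset$ and $U=\partial v$ both give a tree isomorphic to $S+v$, and there
are no other terms if $v$ is a leaf. Thus, for any vertex $v$ and any leaf $u$
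of $S$,
\begin{equation}
\label{e:leaf}
2Q(S+v)+\sum_{\emptyset\neq U\subsetneq\partial v}Q(S_{v,U})=2Q(S+u).
\end{equation}
The tree $S+u$ and the trees in the sum have as many leaves as $S$.

We use induction on the number $\ell\geq3$ of leaves of a tree $T$. Pick a leaf
$z$, let $v$ be its neighbour, and let $S$ be $T$ with $z$ removed, so that
$T=S+v$. If $v$ has degree two in $T$, it is a leaf of $S$. Then (\ref{e:leaf})
gives $Q(T)=Q(S+u)$ for any other leaf $u$ of $S$. The tree $S+u$ has $\ell$
leaves, and its leaf $v$ is closer to a vertex of degree at least three than $z$
was. After finitely many such steps, we may assume that $v$ has degree at least
three in $T$. Then $S$ has $\ell-1$ leaves.

If $\ell=3$, then $S$ is a path. The sum in (\ref{e:leaf}) has two terms, both
equal to $Q(S+u)$, and so $Q(T)=0$. If $\ell>3$, all terms of (\ref{e:leaf}) other
than $2Q(T)$ vanish by the induction hypothesis.
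\end{proof}

\subsection{Path amplitudes}

Put $w_0=1$ and $w_n=2^{n-1}Q(P_{n+1})$ for $n\geq1$. For $F$ of degree $n$, write
$[F]=\int p_{n+1}(0,\xx)\prod_if_i(x_i)\,d\xx$, with value $1$ for $n=0$. By (a),
\[
\langle F\rangle=w_n[F].
\]
No $w_n$ is zero, since $w_n[A^n]=\EE A(\mu)^n\geq1$ by Jensen's inequality.

Consider the orderings of $\{0,\dots,n+m\}$ in which the elements of
$\{0,\dots,n\}$ are consecutive. They correspond one-to-one to pairs made up of
an ordering of $\{0,\dots,n\}$ and an ordering of $\{0,n+1,\dots,n+m\}$.
Lemma~\ref{l:scales} therefore simplifies to
\begin{equation}
\label{e:factor}
\langle F_i\,F'_j\rangle=w_{n+m}\,[F]\,[F']+O\left(2^{-\delta|i-j|}\right).
\end{equation}

\begin{lem}
\label{l:W}
There is a random variable $W\geq0$ with $\EE W^n=w_n$ for all $n$, so that
{\rm(b)} holds. Moreover, for every monomial $F$ of degree $n$,
\begin{equation}
\label{e:ergodic}
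\frac1M\sum_{j=1}^MF_j(\mu)\longrightarrow[F]\,W^n\qquad\mbox{in }L^2 .
\end{equation}
\end{lem}

\begin{proof}
By (\ref{e:DD}), $\bar A_M(\mu)$ is a Cauchy sequence in $L^2$. Call its limit $W$.
The moments of $A_j(\mu)$ do not depend on $j$, so the sequence is bounded in
every $L^p$, $p<\infty$, and hence converges in each of these spaces.

As $[A]=1$, formula (\ref{e:factor}) gives
\[
\EE\left[F(\mu)W\right]=w_{n+1}[F]=\frac{w_{n+1}}{w_n}\,\EE F(\mu).
\]
Apply this to $F\bar A_M^k$, a combination of monomials of degree $n+k$, and let
$M\to\infty$. We obtain
$\EE[F(\mu)W^{k+1}]=(w_{n+k+1}/w_{n+k})\,\EE[F(\mu)W^k]$, whence
\[
\EE\left[F(\mu)W^k\right]=w_{n+k}[F],\qquad k\geq0 .
\]
The case $n=0$ yields the moments of $W$. Now let $V_M$ be the left hand side of
(\ref{e:ergodic}). We have $\EE[V_MW^n]=w_{2n}[F]$, and
$\EE V_M^2\to w_{2n}[F]^2$ by (\ref{e:factor}). Together with
$\EE W^{2n}=w_{2n}$, this shows that $\EE(V_M-[F]W^n)^2\to0$.
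\end{proof}

\subsection{The exponent}
\label{S:exponent}

Write $B=B(0,1)$ and $\Gamma_Bf(x)=\int_B\Gamma(x-y)f(y)\,dy$. The kernel is weakly
singular, so $\Gamma_B$ is a compact operator on $C(B)$. It has no negative
eigenvalues, because Riesz kernels are positive definite \cite[Ch.~I]{Land72}.
Therefore
\[
H_t=(I+t\Gamma_B)^{-1}1
\]
exists for all $t\geq0$ and is real analytic in $t$.

\begin{lem}
\label{l:exponent}
Under (\ref{e:mu}), $H_t>0$ on $B$ for all $t\geq0$, and {\rm(c)} holds.
\end{lem}

\begin{proof}
Let $F=(f)$ with $f\geq0$, and let $\sum_nc_nz^n$ be a polynomial that is
non-negative on $[0,\infty)$. Evaluate it at $F_j(\mu)$ and average over $j$. By
(\ref{e:ergodic}), $\sum_nc_n[F^n]W^n\geq0$ almost surely. The inequality then holds
at every point of the support of the law of $W$, and this support contains some
$w>0$. Replacing $c_n$ by $c_nw^{-n}$, we obtain $\sum_nc_n[F^n]\geq0$. By
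monotone convergence of each $[F^n]$, the same is true when $f$ is the indicator
of $B-x$, $x\in B$.

A linear functional on polynomials that is non-negative on those which are
non-negative on $[0,\infty)$ is given by a measure on $[0,\infty)$; this is the
solution of the Stieltjes moment problem. So there is a random variable
$Z_x\geq0$ with
\[
\EE Z_x^n=\int_{B^n}p_{n+1}(x,\yy)\,d\yy
=n!\sum_{k=0}^n(\Gamma_B^k1)(x)\,(\Gamma_B^{n-k}1)(x).
\]
Here $k$ counts the points that precede $x$ in an ordering. Summing the series
gives $\EE e^{-tZ_x}=H_t(x)^2$ for $0\leq t<1/\|\Gamma_B\|$, and then for all
$t\geq0$ by analyticity. Thus $H_t(x)$ never vanishes. As $H_0=1$, it is positive.

Consequently $\sigma_t(dy)=tH_t(y)1_B(y)\,dy$ is a positive measure, and its
potential $U_t=\Gamma*\sigma_t$ equals $1-H_t$ on $B$. Since
$\sigma_t(B)/2\leq U_t(0)\leq1$, we have $\int_BH_t\leq2/t$. Hence $U_t\to1$ in
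$L^1(B)$ as $t\to\infty$.

Suppose that $\gamma<d-2$. Then
$-\Delta\Gamma(x)=\frac12\gamma(d-2-\gamma)\|x\|^{-\gamma-2}$ in the sense of
distributions, and this function is bounded below by a positive constant on
$B(0,2)$. Take a smooth $\psi\geq0$, not identically zero, with support in the
interior of $B$. For some $c>0$,
\[
c\,\sigma_t(B)\leq-\int U_t\,\Delta\psi\longrightarrow-\int\Delta\psi=0 .
\]
But then $\int_BU_t\leq\|\Gamma_B\|\,\sigma_t(B)\to0$, a contradiction.
\end{proof}

Lemmas~\ref{l:limit}, \ref{l:paths}, \ref{l:W} and \ref{l:exponent} prove
Theorem~\ref{t:exact} and the necessity of (a)--(c) in Theorem~\ref{t:main}.

\section{Cox processes driven by L\'evy flights}
\label{S:flights}

Let $0<\gamma<d$ and $\gamma\geq d-2$, so that $0<\alpha\leq2$ and $\alpha<d$. The
isotropic $\alpha$-stable process $(Y_s)$ started at the origin, which is
Brownian motion if $\alpha=2$, is then transient. Its potential density is a
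multiple of $\|x\|^{\alpha-d}$ \cite{BlumGeto68}, and we choose the unit of time
so that it equals $\Gamma$. Let $O_a$ be the sum of the occupation measures of
two independent copies of $(a+Y_s)_{s\geq0}$, and put $Z=O_0(B(0,1))$.

\begin{thm}
\label{t:flights}
Assume that $0<\gamma<d$ and that {\rm(a)--(c)} hold. Let $c>0$, and let $\lambda$
be locally integrable with $\bar\lambda>0$. There is an IRMS Cox process with
intensity function $\lambda$ whose correlation functions are given by
(\ref{e:ansatz}) with $\xi(r)=cr^{-\gamma}$, and for which
\begin{equation}
\label{e:Jflight}
J_{\rm inhom}(t)=\EE\exp\left[-c\,\bar\lambda\,t^\alpha\,WZ\right],\qquad t\geq0,
\end{equation}
with $W$ and $Z$ independent.
\end{thm}

Taking $c=1$, $\lambda\equiv k$, $r_k=k^{-1/(2\alpha)}$ and $b_k=r_k^{-\gamma}$
shows that $(\gamma,Q)$ is attainable. This completes the proof of
Theorem~\ref{t:main}.

For $W\equiv1$ the construction is known. The directing measure is the
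occupation measure of random interlacements \cite{Rose14,Szni13}, a stationary
version of Mandelbrot's model, and its generating functional appears in
\cite{BernPich24}. We give the details in order to include the weights and the
Palm distribution.

\mbox{}

\begin{proof}
Let $\epsilon>0$. Consider a Poisson process of pairs
$(x,w)\in\R^d\times(0,\infty)$ with intensity measure
$\epsilon\,w^{-1}dx\,\PP(cW\in dw)$. Attach to each pair an independent copy of
$Y$ and an independent exponential lifetime $\zeta$ of rate $\epsilon$, and put
\[
\Psi_\epsilon(f)=\PP(W=0)\int f(x)\,dx+\sum_{(x,w)}w\int_0^\zeta f(x+Y_s)\,ds .
\]
Let $\Gamma_\epsilon$ be the potential density of the killed process. It has
integral $1/\epsilon$ and increases to $\Gamma$ as $\epsilon\downarrow0$. By the
Markov property, the occupation measure of a killed path started at $x$ has
$n$-th moment density
\[
\sum_\sigma\Gamma_\epsilon(x_{\sigma(1)}-x)
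\prod_{i=1}^{n-1}\Gamma_\epsilon(x_{\sigma(i+1)}-x_{\sigma(i)}).
\]
Multiply by $w^n$ and integrate over $(x,w)$. By Campbell's theorem,
$\Psi_\epsilon$ is a stationary random measure with unit intensity. For $n\geq2$,
its $n$-th cumulant density is $\EE(cW)^{n-1}$ times the sum (\ref{e:p}) with
$\Gamma_\epsilon$ in place of $\Gamma$. These densities increase to $c^{n-1}h_n$.
As in Lemma~\ref{l:limit}, along a sequence $\epsilon\downarrow0$ the $\Psi_\epsilon$
converge to a stationary random measure $\Psi$ with cumulant densities
$c^{n-1}h_n$.

Let $X$ be the Cox process directed by $\lambda(x)\Psi(dx)$. It has the required
intensity and correlation functions. It is simple, because its second factorial
moment measure gives no mass to the diagonal.

For bounded $f\geq0$ with bounded support, put
$H^\epsilon_f(x)=\EE\exp[-\int_0^\zeta f(x+Y_s)\,ds]$, and let $H_f$ be the same
expression with $\zeta=\infty$. The Markov property gives
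\[
1-H_f^\epsilon=\Gamma_\epsilon*(fH_f^\epsilon),\qquad 1-H_f=\Gamma*(fH_f).
\]
By the first identity, $\epsilon\int(1-H_{wf}^\epsilon)=w\int fH^\epsilon_{wf}$.
Hence $-\log\EE e^{-\Psi_\epsilon(f)}=\EE\int fH^\epsilon_{cWf}$ and, for
continuous $f$,
\begin{equation}
\label{e:laplace}
-\log\EE e^{-\Psi(f)}=\EE\int f(x)\,H_{cWf}(x)\,dx .
\end{equation}
By the second identity and the symmetry of $\Gamma$, for all $w\geq0$,
\begin{equation}
\label{e:diff}
\int f'H_{wf'}-\int fH_{wf}=\int(f'-f)\,H_{wf}\,H_{wf'} .
\end{equation}
Both sides of (\ref{e:laplace}) are thus continuous in $f$ for the $L^1$-norm, and
the formula extends to measurable $f$. Apply it to $f'=f+\theta u$, with $u\geq0$
bounded and of bounded support, and differentiate from the right at $\theta=0$
using (\ref{e:diff}). The result is
\[
\EE\left[\Psi(u)\,e^{-\Psi(f)}\right]=\EE e^{-\Psi(f)}
\int u(a)\,\EE\left[H_{cWf}(a)^2\right]da .
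\]
Since $H_{wf}(a)^2=\EE e^{-wO_a(f)}$, the Palm distribution of $\Psi$ at $a$ is the
law of $\Psi+cWO_a$, with $\Psi$, $W$ and $O_a$ independent. The reduced Palm
version of a Cox process is the Cox process directed by the Palm version of its
directing measure. Therefore, for almost all $a$,
\[
G^{!a}(1-u_t^a)=\EE e^{-\bar\lambda\Psi(B(a,t))}\;
\EE e^{-c\bar\lambda WO_a(B(a,t))}.
\]
By stationarity the first factor is $G(1-u^0_t)$. By scaling, $O_a(B(a,t))$ is
distributed as $t^\alpha Z$, and (\ref{e:Jflight}) follows.
\end{proof}

The function (\ref{e:Jflight}) decreases from $1$ to $\PP(W=0)$, the fraction of
points that belong to the Poisson background. Given $\bar\lambda$, it determines
all parameters of the model. Indeed, $1-J_{\rm inhom}(t)\sim
c\bar\lambda\,\EE[Z]\,t^\alpha$ as $t\to0$, which gives $\alpha$ and then $c$.
The Laplace transform (\ref{e:Jflight}) next determines the law of $WZ$. Finally,
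$\EE W^s=\EE(WZ)^s/\EE Z^s$, $0<s<1$, determines the law of $W$. In contrast, the
inhomogeneous $K$-function does not depend on $W$.

For $d=3$ and $\gamma=1$ there is a closed form. Let $f=\theta1_B$ and
$\omega^2=2\pi\theta$. Then $\Delta H_f=\omega^2H_f$ in $B$, while outside $B$ the
function $H_f$ is harmonic and tends to one. Matching values and derivatives on
the unit sphere gives $H_f(x)=\sinh(\omega\|x\|)/(\omega\|x\|\cosh\omega)$ on $B$.
Hence
\[
J_{\rm inhom}(t)=\EE\left[\cosh^{-2}\left(t\sqrt{2\pi c\bar\lambda W}\right)\right].
\]

\section{Finite intensities}
\label{S:finite}

Our next goal is a version of the identity $R_b=0$ for a single point process,
which need not be Cox or infinitely divisible. Only correlations up to order
five, at distances below the correlation length $r_0$, are involved.

\begin{thm}
\label{t:finite}
Let $0<\gamma<d$, $\Theta\geq1$ and $\xi(r)=(r_0/r)^\gamma$. Let $X$ be a simple
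point process with product densities up to order five, translation invariant
$\xi_2,\dots,\xi_5$, and $\bar\lambda r_0^d\geq2$. Suppose that, on configurations
of diameter at most $r_0$, (\ref{e:ansatz}) holds for $n\leq4$ with
$|Q_3|,|R_a|,|R_b|\leq\Theta$, and
$|\xi_5|\leq\Theta\sum_T\prod_{ij\in T}\xi(\|x_i-x_j\|)$. Then
\[
R_b^2\leq\frac{C}{\log(\bar\lambda r_0^d)},\qquad
Q_3\geq\frac12-\frac{C}{\log(\bar\lambda r_0^d)},
\]
where $C$ depends only on $d$, $\gamma$ and $\Theta$.
\end{thm}

\begin{proof}
All constants below depend only on $d$, $\gamma$ and $\Theta$. After rescaling,
$r_0=1$. By enlarging $C$, we may assume that $\bar\lambda$ is large. Form
$\mu_X$ with $r=\bar\lambda^{-1/(2\alpha)}$ and $b=r^{-\gamma}$, so that
$N=\bar\lambda^{1/2}$. Let $F=(f,f)$, where $f$ is the indicator of a ball of
radius $1/2$ whose centre has norm $2$. Let
$M=\lfloor\theta\log\bar\lambda\rfloor$, with $\theta>0$ to be chosen.

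The functions occurring in $F$ and in the $A_j$, $|j|\leq M$, satisfy the
conditions of Lemma~\ref{l:palm} with $L=O(2^{(1+\alpha)M})$. If $4Lr\leq1$, then
$\eta_m=h_{m+1}(0,\cdot)$ on $B(0,2L)^m$ for $m\leq3$, and we may take
$\beta=O(L^{3\alpha})$ for $n\leq3$. Now $1/r$, $b$ and $N$ are fixed positive
powers of $\bar\lambda$. For small enough $\theta$, therefore, $4Lr\leq1$ and the
error in Lemma~\ref{l:palm} is bounded by a negative power of $\bar\lambda$. In
particular it is $O(1/M)$. Combining this with (\ref{e:DD}), we get
\[
\EE\bar A_M(\mu_X)=1+O(1/M),\quad
\EE\bar A_M(\mu_X)^2=2Q_3+O(1/M),\quad
\EE D_M(\mu_X)^2=O(1/M).
\]
The bound on $Q_3$ follows because the variance of $\bar A_M(\mu_X)$ is
non-negative.

Next we evaluate (\ref{e:FD}). Each tree $S$ on $\{0,1,2\}$ is a path, and
$\sum_uQ(S+u)=2R_a+R_b$. The sum $\sum_UQ(S_{0,U})$ equals $2R_a$ if $0$ is an end
point, and $2R_a+2R_b$ if it is the middle vertex. Hence
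$\EE[F(\mu_X)D_M(\mu_X)]=c_0R_b+O(1/M)$, where
\[
c_0=\int\!\!\int f(x)f(y)\left\{
\frac{\|x\|^{-\gamma}+\|y\|^{-\gamma}}{\|x-y\|^{\gamma}}
-\|x\|^{-\gamma}\|y\|^{-\gamma}\right\}dx\,dy .
\]
On the support, $\|x-y\|\leq1<\|y\|$, so $c_0>0$. Finally, the bound on $\xi_5$ and
Lemma~\ref{l:palm} with $n=4$ and $L=3$ give $\EE F(\mu_X)^2=O(1)$. The
Cauchy--Schwarz inequality now yields $|R_b|=O(M^{-1/2})$.
\end{proof}

At low intensity, on the other hand, branching trees do occur. The requirement
of many neighbours in Definition~\ref{d:att}, and that of large intensities in
Theorem~\ref{t:exact}(i), can therefore not be omitted.

\begin{prop}
\label{p:low}
Let $\xi(r)=\min(r^{-\gamma},r^{-d-1})$ with $0<\gamma<d$. Let $Q$ be positive on all
trees with at most $n_0$ vertices and zero on larger trees. There is a
$\lambda_0>0$ such that every measurable $\lambda$ with
$0<\bar\lambda\leq\lambda\leq\lambda_0$ is the intensity function of a Poisson
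cluster process with correlation functions (\ref{e:ansatz}).
\end{prop}

\begin{proof}
We claim that, for some $C$ and all $n\geq1$,
\begin{equation}
\label{e:contract}
\int\xi_{n+1}(\xx,y)\,dy\leq C\,\xi_n(\xx).
\end{equation}
Only $n<n_0$ needs attention. Consider a tree on $x_1,\dots,x_n,y$, and the set of
$y$ for which $x_i$ is the nearest among the neighbours of $y$ in the tree. Any
other neighbour $x_j$ satisfies $\|x_j-x_i\|\leq2\|x_j-y\|$, so
$\xi(\|x_j-y\|)\leq2^{d+1}\xi(\|x_j-x_i\|)$. On this set, the term of the tree is
thus at most a constant times $\xi(\|y-x_i\|)$ times the term of the tree obtained
by contracting the edge from $y$ to $x_i$. Since $\xi(\|\cdot\|)$ is integrable and
the contracted tree has positive amplitude, (\ref{e:contract}) follows.

Put $\lambda_0=(\log2)/C$ and
\[
j_n(\xx)=\sum_{k=0}^{n_0-n}\frac{(-1)^k}{k!}\int\xi_{n+k}(\xx,\yy)
\prod_{l=1}^k\lambda(y_l)\,d\yy .
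\]
By (\ref{e:contract}), $j_n\geq(2-e^{C\lambda_0})\,\xi_n=0$. For $1\leq n\leq n_0$,
take independent Poisson processes of $n$-tuples with intensity functions
$j_n(\xx)\prod_i\lambda(x_i)/n!$, and let $X$ consist of all points of all tuples.
The $n$-th factorial cumulant density of $X$, divided by $\prod_i\lambda(x_i)$, is
\[
\sum_{k=0}^{n_0-n}\frac1{k!}\int j_{n+k}(\xx,\yy)\prod_{l=1}^k\lambda(y_l)\,d\yy ,
\]
which equals $\xi_n(\xx)$ by the binomial theorem.
\end{proof}

For $n_0\geq4$, Proposition~\ref{p:low} and Theorem~\ref{t:finite} show that the
supremum of the constant intensities at which this model exists is positive and
finite.

\section{Summary and extensions}

We have classified the hierarchical power law models, with exponent
$0<\gamma<d$, that can be attained when correlations are strong and points have
many neighbours. They are described by an exponent $\gamma\geq d-2$ and the
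moments of one random variable. Each of them is realised, for any intensity
function bounded away from zero, by a Cox process whose parameters can be read
off from its inhomogeneous $J$-function.

The classification concerns correlation functions, and we do not claim that
these always determine the distribution of the process. Nor do our results
dispute that (\ref{e:ansatz}) with $R_b\neq0$ may fit data well over a limited
range of distances. The bound of Theorem~\ref{t:finite} decays slowly, and we
have neither evaluated its constant nor shown that its rate is optimal.

Three cases remain open. The first is that of a bounded two-point function
outside the scope of Theorem~\ref{t:exact}(ii), where there is no long range of
scales over which to average. The second is that of a pure power law at one fixed
intensity, for a process that is neither Cox nor infinitely divisible; here we
have only Theorem~\ref{t:finite}. The third is that of amplitudes which depend on
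the angles and length ratios of the configuration, as in \cite{BernScha99}. The
comparison of near and distant points relies on scale invariance rather than on
the tree structure, and it would be interesting to know what it implies for
such models.

\end{document}
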